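\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\Enc}{\mathrm{Enc}}

\title{List Decoding from Worst-Case Erasures with Polynomial Gap to Capacity: Linear versus Nonlinear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study codes of rate $1-p-\delta$ over a fixed finite field that are list decodable from every pattern of a fraction $p$ of erasures, where $p$ is bounded away from $0$ and $1$. We prove that every linear code of this kind with length at least $1/\delta$ needs list size $\exp\left((\frac12-o(1))\ln^2(1/\delta)\right)$ as $\delta\to0$. We then give a randomized construction of nonlinear codes with list size $O(1/\delta)$, for every length $n$ above a constant times $(\delta^{-1}\ln\ln(3/\delta))^3$, that are encoded and list decoded with $O(n^4)$ field operations, uniformly in $\delta$. Thus length, list size and decoding time can all be polynomial in $1/\delta$, but only for nonlinear codes.
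\end{abstract}

\noindent\textbf{Keywords:} Erasure list decoding, gap to capacity, nonlinear codes, incorrigible sets, generalized Hamming weights, subspace-evasive sets.

\section{Introduction}
\subsection{Background}

When a fraction $p$ of the symbols is erased at random, linear codes are entirely adequate. Random linear codes reach the rate $1-p-\delta$ at a length polynomial in $1/\delta$ \cite{Elias}, and Gaussian elimination decodes them. When the erasures are chosen by an adversary and the alphabet is fixed, unique decoding cannot approach the capacity $1-p$, but list decoding can \cite{Gur03}. It is natural to ask whether the cost can again be polynomial in $1/\delta$.

Under list decoding, linear and nonlinear codes behave differently. Chan \cite{Chan} recently computed the decoding error probabilities of the ensemble of all $(n,M)_q$ codes over the erasure channel, extending the method of incorrigible sets of Shen and Fu \cite{SF}. His error exponents show that a random linear code needs list size $q^{L-1}$ to match a random code with list size $L$. The same contrast is known for worst-case erasures. Random codes have list size $\Theta(1/\delta)$, whereas random linear codes have list size $\exp(\Theta(1/\delta))$ \cite{DJX,GN}.

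These comparisons of ensembles leave two questions open. The first is whether a well chosen linear code has list size polynomial in $1/\delta$. Guruswami \cite{Gur03} proved an exponential separation between linear and general codes as $p\to1$. For fixed $p$, however, Ding, Jin and Xing \cite[Open Problem 1]{DJX} record the bounds $\Omega(1/\delta)$ and $2^{O(1/\delta)}$ for the best list size of a linear code and ask for its true order. (Exponential lower bounds for all linear codes are known for the different problem of list recovery over large fields \cite{LS}.)

The second question is whether the small lists of nonlinear codes can be found quickly. A random code has no known efficient decoder. The standard remedy, due to Guruswami \cite{Gur11}, is to pass from a linear code to a subspace-evasive subcode. The decoder solves a linear system and then tests every solution. Here the solution space has dimension of order $1/\delta$, so this takes time exponential in $1/\delta$. The explicit nonlinear codes of Ben-Aroya, Doron and Ta-Shma \cite{BDT} concern $p\to1$ and do not approach capacity.

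In this paper we answer the first question in the negative and, by a randomized construction, the second in the affirmative.

\subsection{Statement of Main Results}

For a code $C\subseteq\F_q^n$ and a received word $\rr$, let $C(\rr)$ be the set of codewords that agree with $\rr$ on its unerased positions. Let $L_e(C)$ be the largest size of $C(\rr)$ over all $\rr$ with at most $e$ erasures. We call $C$ \emph{center-independent} if, for every erasure pattern, the size of the list does not depend on the codeword sent. Linear codes have this property.

Throughout, the prime power $q$ and the real numbers $\alpha,\eta\in(0,\frac12)$ are fixed, and implied constants may depend on them. The rate of $C$ is $n^{-1}\log_q\#C$, and $h(p):=-p\log_qp-(1-p)\log_q(1-p)$.

We begin with the lower bound.

\begin{theorem}\label{Lower}
There is $\delta_0=\delta_0(q,\alpha,\eta)>0$ with the following property. Let $0<\delta\le\delta_0$, $n\ge1/\delta$ and $\alpha n\le e\le(1-\alpha)n$, and let $C\subseteq\F_q^n$ have rate at least $1-e/n-\delta$.
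\begin{enumerate}
\item If $C$ is linear, then
\begin{equation}\label{LB}
\ln L_e(C)\ge\left(\frac12-\eta\right)\ln^2\frac1\delta.
\end{equation}
\item If $C$ is center-independent, then (\ref{LB}) holds with its right side divided by $\log_2q$.
\end{enumerate}
\end{theorem}

Nonlinear codes avoid this bound even when efficient decoding is required.

\begin{theorem}\label{Code}
There is $K=K(q,\alpha,\eta)$ with the following property. Let $n,k,e$ be positive integers such that $p:=e/n\in[\alpha,1-\alpha]$, $\delta:=1-p-k/n>0$ and
\begin{equation}\label{Len}
n\ge K\left(\frac{\ln\ln(3/\delta)}{\delta}\right)^3.
\end{equation}
Then one can sample a description of a map $\Enc:\F_q^k\to\F_q^n$ for which the following hold with probability at least $1-3q^{-\alpha\eta n/4}$.
\begin{enumerate}
\item The map $\Enc$ is injective, so its image $C$ has rate $1-p-\delta$.
\item The list size satisfies
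\begin{equation}\label{UB}
L_e(C)\le(1+\eta)\,\frac{1-p+h(p)}{\delta}.
\end{equation}
\item For every received word $\rr$ with at most $e$ erasures, a deterministic algorithm outputs $C(\rr)$ and the corresponding messages.
\end{enumerate}
Sampling, encoding and decoding each take $O(n^4)$ operations in $\F_q$, with an implied constant independent of $\delta$.
\end{theorem}

Up to the factor $1+\eta$, the list size (\ref{UB}) is the one that the union bound gives for the random code ensemble of \cite{Chan}; see Section \ref{Lists}. Table \ref{Compare} compares the two theorems with earlier results.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}
\hline
Code & List size & Time to write out the list\\
\hline
Random code & $\Theta(1/\delta)$ & $q^{O(n)}$\\
Random linear code \cite{DJX,GN} & $q^{\Theta(1/\delta)}$ & $q^{O(1/\delta)}n^{O(1)}$\\
Evasive subcode, by the method of \cite{Gur11} & $\delta^{-O(1)}$ & $q^{O(1/\delta)}n^{O(1)}$\\
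Every linear code (Theorem \ref{Lower}) & $\delta^{-\Omega(\ln(1/\delta))}$ & $\delta^{-\Omega(\ln(1/\delta))}$\\
Codes of Theorem \ref{Code} & $O(1/\delta)$ & $O(n^4)$\\
\hline
\end{tabular}
\caption{List decoding at rate $1-p-\delta$ from $pn$ worst-case erasures, for fixed $q$ and $p$ and large $n$.}\label{Compare}
\end{table}

For lists of size polynomial in $n$, the separation can be stated in terms of the \emph{overhead} $n-e-\log_q\#C$, the number of received symbols in excess of the message length.

\begin{corollary}\label{Over}
Fix $c>0$, and let $n\to\infty$ with $\alpha n\le e\le(1-\alpha)n$.
\begin{enumerate}
\item Every linear code with $L_e(C)\le n^c$ has overhead at least
$$n\exp\left(-(\sqrt{2c}+o(1))\sqrt{\ln n}\right)=n^{1-o(1)}.$$
\item There are codes with overhead $O(n^{2/3}\ln\ln n)$ and $L_e(C)=O(n^{1/3})$ that are encoded and list decoded with $O(n^4)$ operations.
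\end{enumerate}
\end{corollary}

The codes in Theorem \ref{Code} are subcodes of a random linear code, cut out by a nonlinear hash. The hash must have high degree to make the lists small, but linearizing it directly would then create superpolynomially many unknowns. We therefore build it from $O(\ln\ln(3/\delta))$ quadratic layers and take some hash symbols from \emph{every} layer. The decoder keeps a subspace that contains the current layer of all candidates. Passing to the next layer squares its dimension, and the hash symbols of that layer bring the dimension back down. Thus the degree doubles at each step while the linear systems stay the same size.

The same argument gives subspace-evasive sets whose intersections with subspaces can be computed quickly.

\begin{theorem}\label{Evasive}
There is $K'=K'(q,\eta)$ with the following property. Let $d,m$ be positive integers and $\delta\in(0,1)$ be such that $\delta m$ is an integer and
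$$m\ge K'd^2\left(\frac{\ln\ln(3d/\delta)}{\delta}\right)^3.$$
Then one can sample a description of an injective map $\Phi:\F_q^{(1-\delta)m}\to\F_q^m$ such that, with probability at least $1-q^{-\eta m/2}$, every affine subspace $V$ of dimension at most $d$ contains at most $(1+\eta)(d+1)/\delta$ points of the image of $\Phi$, and a deterministic algorithm finds these points from $V$. Sampling, evaluating $\Phi$ and finding the points each take $O((dm)^4)$ operations in $\F_q$.
\end{theorem}

Monte Carlo sets with intersection size $O(d/\delta)$ appear in \cite{Gur11}, where the intersection is found by searching all of $V$. Dvir and Lovett \cite{DL} gave explicit sets over large fields with intersection size $(d/\delta)^d$, and Guruswami and Xing \cite{GX} gave fast pruning for subspaces with a periodic structure. Brakensiek et al.\ \cite{BCC} recently constructed explicit sets with intersection size $O(d\log(d/\delta)/\delta)$ in all sufficiently large dimensions. Our sets are not explicit. What we have not found in earlier work is an intersection algorithm for arbitrary subspaces whose time is polynomial in $m$, $d$ and $1/\delta$ together.

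Section \ref{Pre} sets up notation and three elementary lemmas. Theorem \ref{Lower} is proved in Section \ref{P1}. Theorems \ref{Code} and \ref{Evasive} and Corollary \ref{Over} are proved in Section \ref{P2}.

\section{Preliminaries}\label{Pre}
\subsection{List Sizes of a General Code}\label{Lists}

Write $[n]:=\{1,\dots,n\}$. For $E\subseteq[n]$ and $\x\in C$, let $C(E,\x)$ be the set of codewords that agree with $\x$ outside $E$. This is the list when $\x$ is sent and $E$ is erased, so
$$L_e(C)=\max\{\#C(E,\x):\x\in C,\ \#E\le e\}.$$
In the language of \cite{Chan}, $L_e(C)\le L$ says that $C$ has no $L$-incorrigible set of size at most $e$ at any center.

The code $C$ is center-independent when $\#C(E,\x)$ depends only on $E$, and we then denote this number by $\nu(E)$. Such codes are also called quasi-uniform \cite{CGB}. They include linear codes, additive codes, group codes and their cosets.

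\begin{lemma}\label{Jump}
Let $C$ be center-independent. Put $b=q$ if $C$ is linear and $b=2$ otherwise. If $E\subseteq E'$ and $C(E,\x)\ne C(E',\x)$ for some $\x\in C$, then $\nu(E')\ge b\,\nu(E)$.
\end{lemma}

\begin{proof}
The set $C(E',\x)$ is a disjoint union of at least two sets of the form $C(E,\x')$, each of size $\nu(E)$. If $C$ is linear, then $\nu(E)$ and $\nu(E')$ are moreover powers of $q$.
\end{proof}

\begin{remark}
Let $C$ be a uniformly random code of size $M=q^{(1-p-\delta)n}$, and let $\#E=e=pn$. The list size at a given codeword has a hypergeometric law \cite[proof of Lemma 3]{Chan}, and it exceeds $L$ with probability at most $(Mq^{e-n})^L=q^{-L\delta n}$. There are at most $Mq^{h(p)n}$ pairs of a codeword and a set $E$. Hence $L_e(C)\le\lceil(1-p+h(p))/\delta\rceil$ with probability at least $1-q^{-\delta n}$. This is the benchmark for (\ref{UB}).
\end{remark}

\subsection{Random Matrices and Separating Polynomials}

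The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{Rand}
Let $A$ be a uniformly random $a\times a'$ matrix over $\F_q$, and let $X\subseteq\F_q^{a'}$ and $Z\subseteq\F_q^a$ be fixed linear subspaces. For every integer $j\ge1$,
$$\P\left(\dim\{w\in X:Aw\in Z\}\ge j\right)\le q^{-j(a-\dim X-\dim Z)}.$$
\end{lemma}

\begin{proof}
There are at most $q^{j\dim X}$ linearly independent $j$-tuples in $X$. The images of the members of such a tuple are independent and uniform, so they all lie in $Z$ with probability $q^{-j(a-\dim Z)}$.
\end{proof}

By an \emph{affine function} we mean a polynomial of degree at most one, possibly constant.

\begin{lemma}\label{Sep}
Let $P\subseteq\F_q^j$ have $a\ge2$ elements. With $O(ja^2\log a)$ operations one can find $a$ polynomials, each a product of at most $(q-1)\log_2a$ affine functions, that are linearly independent as functions on $P$.
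\end{lemma}

\begin{proof}
Given a nonempty $P'\subseteq P$, we find such a product that is nonzero at exactly one point of $P'$. Start with $f=1$ and $Q=P'$. While $\#Q>1$, choose a coordinate $i$ that is not constant on $Q$, and let $c$ be a least frequent value among those it takes on $Q$. Multiply $f$ by $\prod_{c'\ne c}(X_i-c')$, and keep in $Q$ only the points whose $i$-th coordinate is $c$. At all times $Q$ is nonempty and consists of the points of $P'$ at which $f\ne0$. Each round at least halves $\#Q$, so there are at most $\log_2a$ rounds.

Apply this to $P$, remove the resulting point, and repeat. The matrix of values of the $a$ polynomials obtained is triangular with nonzero diagonal. There are at most $a\log_2a$ rounds in all, each of cost $O(ja)$.
\end{proof}

\section{Proof of Theorem \ref{Lower}}\label{P1}

Let $C$ be center-independent with $M$ codewords, let $b$ be as in Lemma \ref{Jump}, and write $L:=L_e(C)$. We enlarge an erasure set repeatedly, each time applying a sphere-packing argument to the unerased coordinates. Passing to a punctured code in this way is the idea behind the Griesmer bound, and arguments of this type are familiar for generalized Hamming weights \cite{ABL,CLZ,HKLY}. The point here is the number of repetitions. When the punctured code has redundancy $\gamma$, halving $\gamma$ multiplies the list size by a power of $n/\gamma$, and there are about $\log_2(1/\delta)$ halvings.

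\begin{lemma}\label{Step}
Let $E\subseteq[n]$, and let $a,w$ be positive integers such that
$$\#E+(a+1)w\le e\qquad\text{and}\qquad M\binom{n-\#E}{w}>Lq^{n-\#E}.$$
Then there is $E'\supseteq E$ with $\#E'=\#E+(a+1)w$ and $\nu(E')\ge b^a\nu(E)$.
\end{lemma}

\begin{proof}
Consider the pairs $(\x,D)$, where $\x\in C$ and $D$ is a $w$-subset of $[n]-E$. Map each pair to the word obtained by restricting $\x$ to $[n]-E$ and adding $1$ at the positions in $D$. Some word $\mathbf y$ has more than $L$ preimages. They have distinct codewords, since $\x$ and $\mathbf y$ determine $D$.

Fix one preimage $(\x_0,D_0)$ and put $E_0:=E\cup D_0$. Suppose that $j<a$ and that $E_j\supseteq E_0$ has at most $\#E+(j+1)w$ elements. Then $\#C(E_j,\x_0)\le L$, so some preimage $(\x,D)$ has $\x\notin C(E_j,\x_0)$. Put $E_{j+1}:=E_j\cup D$. Both $\x$ and $\x_0$ agree with $\mathbf y$ outside $E_{j+1}$, so $\x\in C(E_{j+1},\x_0)$. By Lemma \ref{Jump}, $\nu(E_{j+1})\ge b\,\nu(E_j)$. Finally, take for $E'$ any superset of $E_a$ of the required size.
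\end{proof}

\begin{proof}[Proof of Theorem \ref{Lower}]
Choose $\theta\in(0,\frac12)$ such that
\begin{equation}\label{Theta}
\frac{1-2\theta}{2(1+\theta)^4}\ge\frac12-\eta,
\end{equation}
and put $a:=\lceil1/\theta\rceil$ and $T:=\ln(1/\delta)$. Below, $T$ is assumed large in terms of $q,\alpha,\theta$ only, which determines $\delta_0$. We may suppose that $\ln L\le T^2$, as otherwise there is nothing to prove.

For $E\subseteq[n]$ with $\#E\le e$, define
$$\gamma(E):=e-\#E+\delta n,\qquad\tau(E):=\ln\frac{n}{\gamma(E)}.$$
The assumption on the rate gives
\begin{equation}\label{Red}
q^{n-\#E}\le Mq^{\gamma(E)}.
\end{equation}
Call $E$ \emph{admissible} if $\theta T-\ln3\le\tau(E)\le(1-\theta)T$.

\medskip\noindent\textbf{Step 1. The initial set.}
Since $n\ge1/\delta$, we have $\lceil\delta^\theta n\rceil\le2\delta^\theta n\le\alpha n\le e$. Let $E^{(0)}$ be any set of size $e-\lceil\delta^\theta n\rceil$. Then $\delta^\theta n\le\gamma(E^{(0)})\le3\delta^\theta n$. Hence $E^{(0)}$ is admissible and $0\le\tau(E^{(0)})\le\theta T$.

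\medskip\noindent\textbf{Step 2. One enlargement.}
Let $E$ be admissible, write $\gamma,\tau$ for $\gamma(E),\tau(E)$, and put
$$w:=\left\lfloor\frac{(1+\theta)\gamma\ln q}{\tau}\right\rfloor,\qquad\xi:=\frac{(a+1)(1+\theta)\ln q}{\tau}.$$
Then $(a+1)w\le\xi\gamma$. As $\tau\ge\theta T-\ln3$, for large $T$ we have $\xi\le\min\{\alpha,\theta/2\}$ and $\tau\ge1/\theta$.

Admissibility also gives $\gamma\ge\delta^{1-\theta}n\ge\exp(\theta T)$. For large $T$ it follows that
$$w\tau\ge\gamma\ln q+\theta\gamma\ln q-T>\gamma\ln q+T^2.$$
In particular $w\ge1$. Since $n-\#E\ge\alpha n$ and $w\le\alpha\gamma$,
$$\binom{n-\#E}{w}\ge\left(\frac{n-\#E}{w}\right)^w\ge\exp(w\tau)>Lq^\gamma.$$
Together with (\ref{Red}), this is the second hypothesis of Lemma \ref{Step}. The first holds because
$$e-\#E=\gamma-\delta n\ge(1-\delta^\theta)\gamma\ge\gamma/2\ge(a+1)w.$$

We obtain $E'\supseteq E$ with $\#E'\le e$, $\nu(E')\ge b^a\nu(E)$ and $(1-\xi)\gamma\le\gamma(E')<\gamma$. Therefore $\tau':=\tau(E')$ satisfies
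$$0<\tau'-\tau\le\frac{\xi}{1-\xi}\le(1+\theta)\xi\le1.$$
Hence $\tau'+\tau\le2(1+\theta)\tau$, and
\begin{equation}\label{Inc}
\tau'^2-\tau^2\le2(1+\theta)^2\xi\tau=2(1+\theta)^3(a+1)\ln q.
\end{equation}

\medskip\noindent\textbf{Step 3. Counting the enlargements.}
Starting from $E^{(0)}$, apply Step 2 for as long as the current set is admissible. The sets grow strictly, so this stops after some number $J$ of enlargements. Since $\tau$ increases, the last set has $\tau>(1-\theta)T$. By (\ref{Inc}),
$$2J(1+\theta)^3(a+1)\ln q\ge\left((1-\theta)^2-\theta^2\right)T^2=(1-2\theta)T^2.$$
The last set has at most $e$ elements, so $L\ge b^{aJ}$. Using $a/(a+1)\ge1/(1+\theta)$, we get
$$\ln L\ge aJ\ln b\ge\frac{1-2\theta}{2(1+\theta)^4}\cdot\frac{\ln b}{\ln q}\,T^2.$$
By (\ref{Theta}), this proves both statements.
\end{proof}

\begin{remark}
For a linear code, $L_e(C)\ge q^j$ holds exactly when the $j$-th generalized Hamming weight $d_j(C)$ is at most $e$ \cite{Gur03}. Apply Theorem \ref{Lower} to an $[n,k]_q$ code with $\ln^2(1/\delta)=j\ln q/(\frac12-\eta)$ and $e=\lceil n-k-\delta n\rceil$. For any sequence of linear codes whose lengths tend to infinity and whose rates tend to $R\in(0,1)$, we obtain
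$$\limsup_{n\to\infty}\frac{d_j(C)}{n}\le1-R-\exp\left(-(1+o(1))\sqrt{2j\ln q}\right)\qquad(j\to\infty).$$
The generalized Plotkin bound gives a correction term of order $q^{-j}$.
\end{remark}

\section{Proof of Theorems \ref{Code} and \ref{Evasive}}\label{P2}

We construct a hash with about $g$ symbols that works for a given family of at most $q^\Gamma$ affine subspaces of small dimension. The two theorems correspond to two choices of the family.

\subsection{The Layered Hash}\label{Hash}

Let $g$ be a positive integer and $\Gamma\ge g$ a real number. Put $\Lambda:=\Gamma/g$ and
\begin{gather*}
t:=\left\lceil\log_2\big((q-1)\log_2(4\Lambda)\big)\right\rceil,\qquad s:=\left\lceil\frac{64t\Lambda}{\eta}\right\rceil,\qquad L:=\lfloor(1+\eta)\Lambda\rfloor,\\
\ell:=\left\lfloor\frac{\eta g}{8t}\right\rfloor,\qquad N:=s+\lceil2\Gamma\rceil.
\end{gather*}
Here $t$ is the number of layers, $N$ their width, $s$ the dimension bound kept by the decoder and $L$ the list size. We have $1\le t\le s$ and $1\le L\le s$. Since $L+1\le4\Lambda$,
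\begin{equation}\label{Deg}
2^t\ge(q-1)\log_2(L+1).
\end{equation}

Let $\ell_1=\dots=\ell_{t-1}=\ell$, let $\ell_t\ge g-t\ell$ and $k\ge1$ be integers, and put $m:=k+\ell_1+\dots+\ell_t$. In Sections \ref{Hash}--\ref{Listing} we assume that
\begin{equation}\label{Ass}
s^3\le\Gamma\qquad\text{and}\qquad m\le\Gamma.
\end{equation}
The first assumption gives $s^2+s\le2\Gamma/s\le\eta g/(32t)$. In particular $\eta g/(8t)\ge8$, so $\ell\ge\eta g/(16t)$. It follows that
\begin{align}
s(\ell-s^2-s)&\ge\frac{64t\Lambda}{\eta}\cdot\frac{\eta g}{32t}=2\Gamma,\label{Par1}\\
(L+1)(\ell_t-s^2-s)&\ge(1+\eta)\Lambda\left(1-\frac\eta4\right)g\ge\left(1+\frac\eta2\right)\Gamma.\label{Par2}
\end{align}

Put $N_0:=k+1$ and $N_i:=N$ for $i\ge1$. For $1\le i\le t$, choose an $\ell_i\times N_{i-1}^2$ matrix $A_i$ and an $N\times N_{i-1}^2$ matrix $B_i$ over $\F_q$, all uniformly and independently. For $u\in\F_q^k$, define $\psi_0(u):=(1,u)$ and
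$$z_i(u):=A_i\big(\psi_{i-1}(u)\otimes\psi_{i-1}(u)\big),\qquad\psi_i(u):=B_i\big(\psi_{i-1}(u)\otimes\psi_{i-1}(u)\big).$$
Finally, define the injective map
$$\Phi:\F_q^k\to\F_q^m,\qquad\Phi(u):=(u,z_1(u),\dots,z_t(u)).$$
The layers $\psi_i(u)$ are not part of $\Phi(u)$, so their width does not affect the rate.

\subsection{Linearization Layer by Layer}

Let $V\subseteq\F_q^m$ be a nonempty affine subspace of dimension less than $s$. Write its elements in blocks as $(v_0,v_1,\dots,v_t)$, where $v_0\in\F_q^k$ and $v_i\in\F_q^{\ell_i}$. Let $W_0$ be the linear span of all the vectors $(1,v_0)$, and for $1\le i\le t$ let $Z_i$ be the linear span of all the blocks $v_i$. These spaces depend only on $V$ and have dimension at most $s$. Define successively
$$U_i:=\{w\in W_{i-1}\otimes W_{i-1}:A_iw\in Z_i\},\qquad W_i:=B_iU_i\qquad(1\le i\le t).$$
Treating products of unknowns as new unknowns is the classical method of linearization, and a repeated form of it was used by Kipnis and Shamir \cite{KS}. In our setting each repetition comes with fresh random equations.

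Put $s_i:=s$ for $i<t$ and $s_t:=L$. We call $V$ \emph{good} if, for every $1\le i\le t$,
\begin{equation}\label{Good}
\dim U_i\le s_i\qquad\text{and}\qquad B_i\text{ is injective on }U_i.
\end{equation}

\begin{lemma}\label{AllGood}
Let $\mathcal F$ be a fixed family of at most $q^\Gamma$ affine subspaces of $\F_q^m$, each of dimension less than $s$. With probability at least $1-q^{-\eta\Gamma/4}$, every member of $\mathcal F$ is good.
\end{lemma}

\begin{proof}
Fix $V\in\mathcal F$ and $i$. Condition on values of $A_j,B_j$ $(j<i)$ for which (\ref{Good}) holds at all earlier indices. Then $W_{i-1}\otimes W_{i-1}$ is a fixed space of dimension at most $s^2$, and $Z_i$ is a fixed space of dimension at most $s$. By Lemma \ref{Rand},
$$\P(\dim U_i>s_i)\le q^{-(s_i+1)(\ell_i-s^2-s)}\le q^{-(1+\eta/2)\Gamma},$$
where we used (\ref{Par1}) for $i<t$ and (\ref{Par2}) for $i=t$.

Now condition also on a value of $A_i$ with $\dim U_i\le s_i$. Lemma \ref{Rand}, with $j=1$ and $Z=\{0\}$, shows that $B_i$ fails to be injective on $U_i$ with probability at most $q^{s-N}\le q^{-2\Gamma}$.

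Summing over $V$ and over the first index at which (\ref{Good}) fails, the total probability is at most $2tq^{-\eta\Gamma/2}$. Since $\eta\Gamma\ge\eta s\ge64t$, we have $2t\le q^{\eta\Gamma/4}$, and the lemma follows.
\end{proof}

We want to compute the set
$$S_V:=\{u\in\F_q^k:\Phi(u)\in V\}.$$
The next lemma shows that, on $S_V$, polynomials of degree $2^i$ become linear functions of a vector in the small space $W_i$.

\begin{lemma}\label{Func}
Let $V$ be good and $0\le i\le t$.
\begin{enumerate}
\item For every $u\in S_V$ we have $\psi_i(u)\in W_i$.
\item For every product $f$ of at most $2^i$ affine functions on $\F_q^k$, there is a linear functional $\varphi_f$ on $W_i$ such that
$$\varphi_f(\psi_i(u))=f(u)\qquad\text{for all }u\in S_V.$$
\end{enumerate}
After $O(\Gamma^4)$ operations that depend only on $V$ and the matrices, each $\varphi_f$ can be computed from the factors of $f$ with $O(2^i\Gamma^{4/3})$ operations.
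\end{lemma}

\begin{proof}
For $i=0$, Statement 1 is the definition of $W_0$. Statement 2 holds because an affine function of $u$ is a linear function of $(1,u)$.

Let $i\ge1$ and $u\in S_V$, and put $w:=\psi_{i-1}(u)\otimes\psi_{i-1}(u)$. By induction $w\in W_{i-1}\otimes W_{i-1}$. Also $A_iw=z_i(u)\in Z_i$, since $\Phi(u)\in V$. Hence $w\in U_i$ and $\psi_i(u)=B_iw\in W_i$.

Write $f=f'f''$, where each of $f',f''$ has at most $2^{i-1}$ affine factors, and let $\varphi_{f'},\varphi_{f''}$ be their functionals on $W_{i-1}$. As $V$ is good, $B_i$ restricts to an isomorphism $U_i\to W_i$. Define
$$\varphi_f:=(\varphi_{f'}\otimes\varphi_{f''})\circ(B_i|_{U_i})^{-1}.$$
Then $\varphi_f(\psi_i(u))=(\varphi_{f'}\otimes\varphi_{f''})(w)=f'(u)f''(u)$, as required.

For the cost, (\ref{Ass}) shows that each $A_i$ and $B_i$ has $O(\Gamma)$ rows and $O(\Gamma^2)$ columns. Given a basis of $W_{i-1}$, apply both matrices to its at most $s^2$ tensor products. Gaussian elimination gives a basis of $U_i$, stored as at most $s$ arrays of at most $s^2$ coefficients, and we use its image as the basis of $W_i$. All layers together cost $O(ts^2\Gamma^3)=O(\Gamma^4)$. In these bases, restricting an affine function to $W_0$ costs $O(s\Gamma)$, and forming $\varphi_f$ from $\varphi_{f'}$ and $\varphi_{f''}$ costs $O(s^3)$. The recursion has $O(2^i)$ such steps, and $s\le\Gamma^{1/3}$.
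\end{proof}

\subsection{Listing the Solutions}\label{Listing}

The space $W_t$ may still have $q^L$ elements, so we cannot search it. Instead we use it to produce polynomial equations for $S_V$, and determine the solutions one coordinate at a time. Pruning by prefixes also occurs in \cite{GX}, where the prefixes themselves are hashed.

\begin{lemma}\label{List}
If $V$ is good, then $\#S_V\le L$, and $S_V$ can be computed deterministically with $O(\Gamma^4)$ operations.
\end{lemma}

\begin{proof}
For $j=0,1,\dots,k$ we compute a set $P_j\subseteq\F_q^j$ of size at most $L$ that contains the prefix of length $j$ of every $u\in S_V$. The set $P_0$ consists of the empty word. Given $P_{j-1}$, start with $P:=P_{j-1}\times\F_q$, which contains all the required prefixes. While $\#P>L$, perform the following round.
\begin{enumerate}
\item Choose $L+1$ points of $P$. By Lemma \ref{Sep} and (\ref{Deg}), find products $f_0,\dots,f_L$ of at most $2^t$ affine functions of the first $j$ coordinates that are linearly independent on these points.
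\item Compute the functionals $\varphi_{f_0},\dots,\varphi_{f_L}$ on $W_t$. Since $\dim W_t\le L$, we can find $c_0,\dots,c_L\in\F_q$, not all zero, with $\sum_ic_i\varphi_{f_i}=0$.
\item Put $F:=\sum_ic_if_i$, and delete from $P$ the chosen points at which $F\ne0$.
\end{enumerate}
By Lemma \ref{Func}, every $u\in S_V$ satisfies
$$F(u)=\sum_{i=0}^Lc_i\varphi_{f_i}(\psi_t(u))=0.$$
As $F$ depends only on the first $j$ coordinates, no required prefix is deleted. By linear independence, at least one chosen point is deleted. After at most $qL$ rounds we have $\#P\le L$, and we set $P_j:=P$.

In the end $S_V\subseteq P_k$, so $\#S_V\le L$. We recover $S_V$ by testing whether $\Phi(u)\in V$ for each $u\in P_k$.

For the cost, recall that $k\le\Gamma$, that $t,L\le\Gamma^{1/3}$ and that $2^t=O(\log\Gamma)$. By Lemmas \ref{Sep} and \ref{Func}, a round costs $O(\Gamma^{5/3}\log\Gamma)$, and there are at most $qLk=O(\Gamma^{4/3})$ rounds. One evaluation of $\Phi$ costs $O(t\Gamma^3)$, so the final tests cost $O(Lt\Gamma^3)$. With the preprocessing in Lemma \ref{Func}, the total is $O(\Gamma^4)$.
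\end{proof}

\subsection{Completion of the Proofs}

By the definitions of $t$ and $s$, there is a constant $\kappa=\kappa(q,\eta)$ such that
\begin{equation}\label{SB}
s\le\kappa\,x\ln\ln(3x)\qquad\text{whenever }x\ge1\text{ and }1\le\Lambda\le2x.
\end{equation}

\begin{proof}[Proof of Theorem \ref{Code}]
Take
$$g:=\delta n=n-e-k,\qquad\Gamma:=(1-p+h(p))n,\qquad\ell_t:=g-t\ell.$$
Then $m=n-e-\ell$. We have $\max\{g,m,\alpha n\}\le n-e\le\Gamma\le2n$, so $\Lambda\le2/\delta$. With $K:=\kappa^3/\alpha$, the inequalities (\ref{Len}) and (\ref{SB}) give $s^3\le\alpha n\le\Gamma$. Thus (\ref{Ass}) holds.

Choose a uniformly random $n\times m$ matrix $G$, independently of $\Phi$, and define
$$\Enc(u):=G\,\Phi(u).$$
By Lemma \ref{Rand}, $G$ fails to be injective with probability at most $q^{m-n}\le q^{-\alpha n}$. When $G$ is injective, so is $\Enc$.

For a set $E$ of size $e$, let $G_E$ be the $(m+\ell)\times m$ matrix formed by the rows of $G$ outside $E$. By Lemma \ref{Rand} and (\ref{Par1}),
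$$\P(\dim\ker G_E\ge s)\le q^{-s\ell}\le q^{-2\Gamma}.$$
Since $\binom ne\le q^{h(p)n}\le q^\Gamma$, all these kernels have dimension less than $s$, except with probability at most $q^{-\Gamma}$.

Fix a matrix $G$ with both properties. For a received word $\rr$ with exactly $e$ erasures, put
$$V_\rr:=\{v\in\F_q^m:Gv\text{ agrees with }\rr\text{ on the unerased positions}\}.$$
This set is empty or an affine subspace of dimension less than $s$. There are $\binom neq^{n-e}\le q^\Gamma$ such words, and the sets $V_\rr$ do not depend on $\Phi$. By Lemma \ref{AllGood}, all the nonempty ones are good, except with probability at most $q^{-\eta\Gamma/4}$. The three exceptional probabilities add up to at most $3q^{-\alpha\eta n/4}$.

Outside these events, the messages consistent with $\rr$ are exactly the elements of $S_{V_\rr}$. The decoder computes $V_\rr$ by Gaussian elimination. If it is empty, so is the list. Otherwise Lemma \ref{List} finds the messages with $O(n^4)$ operations and shows that there are at most $L\le(1+\eta)\Gamma/g$ of them, which is (\ref{UB}). If $\rr$ has fewer than $e$ erasures, we erase further positions, decode, and discard the codewords that disagree with $\rr$. Sampling the matrices and evaluating $\Enc$ each take $O(tn^3)$ operations. Since $t,L\le\Gamma^{1/3}$, re-encoding the whole list also stays within $O(n^4)$.
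\end{proof}

\begin{proof}[Proof of Theorem \ref{Evasive}]
Take $g:=\delta m$, $k:=m-g$, $\Gamma:=(d+1)m$ and $\ell_t:=g-(t-1)\ell$. Then $\Lambda=(d+1)/\delta\le2d/\delta$. With $K':=\kappa^3$, the inequality (\ref{SB}) gives $s^3\le dm\le\Gamma$, so (\ref{Ass}) holds. There are at most $q^\Gamma$ affine subspaces of dimension at most $d$, and $d<\Lambda\le s$. Lemmas \ref{AllGood} and \ref{List} give the result, with failure probability at most $q^{-\eta\Gamma/4}\le q^{-\eta m/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Over}]
\begin{enumerate}
\item Let $\eta<1/4$, and define $\delta\in(0,1)$ by $(\frac12-2\eta)\ln^2(1/\delta)=c\ln n$. For large $n$ we have $1/n\le\delta\le\delta_0$. If the overhead were at most $\delta n$, then Theorem \ref{Lower} would give $L_e(C)>n^c$. Since $\eta$ is arbitrary, the claim follows.
\item Apply Theorem \ref{Code} with $\delta n=\lceil K^{1/3}n^{2/3}\ln\ln(3n)\rceil$. For large $n$ we have $k\ge1$, and (\ref{Len}) holds because $\delta\ge1/n$.\qedhere
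\end{enumerate}
\end{proof}

\begin{remark}
\begin{enumerate}
\item In \cite{Chan}, the dependence of incorrigible sets on their center is the obstacle to analyzing a nonlinear code. Statement 2 of Theorem \ref{Lower} shows that this dependence is necessary for polynomial list size near capacity.
\item Theorem \ref{Lower} rules out a polynomial answer to \cite[Open Problem 1]{DJX} for linear codes, but does not determine the answer. It lies between $\exp(\Omega(\ln^2(1/\delta)))$ and $\exp(O(1/\delta))$.
\item The construction in Theorem \ref{Code} is Monte Carlo. A successful sample works for all erasure patterns at once, but we do not know how to certify success efficiently. We also do not know whether the exponent $3$ in (\ref{Len}) can be lowered.
\end{enumerate}
\end{remark}

\end{document}
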